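# A Short Proof That a Disease Progression Model With Health Disparities Is Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang et al. (2025) introduced a disease progression model in which initial severity, progression rate and visit frequency may all differ across groups. Their main theorem states that the observed data identify every parameter. We give a shorter proof based on one comparison: follow-up visits weight the severity distribution by the visit rate, and first visits do not. A single covariance identifies the feature loadings, and a ratio of two densities then identifies the visit rate. The proof uses features only at times when they are recorded. It also removes two assumptions of the original proof: three nonzero loadings and a nonzero mean progression rate. Finally, we determine exactly when data from single time points suffice.

**Data and Code Availability.** No data or code were used.

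## 1. Introduction

Health records reflect both how sick patients are and how often they seek care. A group with few recorded visits may be healthier than other groups, or it may be underserved. Chiang et al. (2025) distinguish these explanations with a latent variable model in which groups can differ in severity at the first visit, in rate of progression, and in visit frequency at a given severity. The estimated disparities are meaningful only if the data determine the parameters. Their Theorem 1 asserts that they do.

The original proof has three lemmas. The first solves a factor analysis problem using ratios among triples of loadings. The second compares feature moments at two times. The third integrates the visit rate against two Gaussian densities and matches the coefficients of a polynomial in time.

Our proof instead uses the fact that every patient is seen at time $0$, whatever their severity:

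1. **Measure twice.** The covariance between the first visit and a later visit gives the feature loadings.
2. **Remove the noise.** The features then give the severity density at the first visit, and the product of the visit rate and the severity density at each later time.
3. **Divide.** Just after time $0$, the ratio of these two functions is the visit rate.

Our contributions are (1) a proof of the full theorem that needs no three-feature argument, no evaluation of a Gaussian integral and no matching of polynomials in time; and (2) an exact condition under which the result holds without linking a patient's visits to one another. The theorems of Chiang et al. on biased severity estimates are separate results, and we do not treat them.

## 2. Related Work

**Factor models and repeated measurements.** Identifying one factor from a single covariance matrix requires three nonzero loadings (Anderson and Rubin, 1956). Using a repeated measurement to separate signal from noise is the classical test-retest idea (Heise, 1969; Tisak and Tisak, 1996). Our first step applies it.

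**Informative sampling.** Sampling at an outcome-dependent rate multiplies the population density by that rate (Patil and Rao, 1978). Ecologists estimate such weights by comparing used with available habitat (Lele and Keim, 2006), and our last step is a comparison of this kind. It is also standard that log-linear weights move the mean of a Gaussian vector and preserve its covariance. This fact appears in work on informative visits (McCulloch et al., 2016) and on preferential spatial sampling (Diggle et al., 2010; Lu et al., 2025).

**Identifiability with disparities.** The closest work is Chiang et al. (2025, Appendix A), which contains the only earlier proof of the theorem that we know. We keep its plan of first recovering the measurement parameters from a reference group. That proof divides by loadings at three distinct indices and assumes a nonzero mean progression rate. It also uses the population distribution of the features at times $t>0$. This generally differs from the distribution at visits, because visits depend on severity. We need none of these three things. The ingredients credited above are known; our contribution is to combine them, with the first visit serving as the unweighted sample.

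## 3. Model

We use the model of Chiang et al. Each patient has an observed group $A$ and a latent severity $Z_t=Z_0+Rt$. Given $A=a$, the initial severity and the progression rate are independent, with

$$
Z_0\sim\mathcal N\big(\mu_{Z_0}^{(a)},(\sigma_{Z_0}^{(a)})^2\big),\qquad
R\sim\mathcal N\big(\mu_R^{(a)},(\sigma_R^{(a)})^2\big),
$$

and both standard deviations are positive.

The first visit defines time $0$. Given $(A,Z_0,R)$, follow-up visits in a window $(0,T]$ form a Poisson process with rate $\lambda(Z_t)$, where

$$
\log\lambda(z)=\beta_0+\beta_A^{(a)}+\beta_Z z .
$$

We write $D_t=1$ if there is a visit at time $t$. That visit records the features

$$
X_t=FZ_t+b+\epsilon_t\in\mathbb R^d,\qquad \epsilon_t\sim\mathcal N(0,\Psi).
$$

Here $d\ge1$, coordinates are numbered from $0$, and $\Psi$ is diagonal with positive diagonal entries. The noise is independent across visits and independent of $A$, $Z_0$, $R$ and the visit times.

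The normalizations are $F_0>0$ and, in one reference group $a_0$,

$$
Z_0\sim\mathcal N(0,1),\qquad \beta_A^{(a_0)}=0 .
$$

The parameters are the shared $F,b,\Psi,\beta_0,\beta_Z$ and the group-specific $\mu_{Z_0},\sigma_{Z_0},\mu_R,\sigma_R,\beta_A$. From now on we condition on a group and omit its superscript.

**Observed data.** A patient's *record* consists of their visit times and the features at those times. For $t>0$, define

$$
r_t=\mathbb E[\lambda(Z_t)],\qquad
\mathbb E_t[\,\cdot\,]=\frac{\mathbb E[\lambda(Z_t)\,\cdot\,]}{r_t},
$$

and let $P_t$ and $\operatorname{Cov}_t$ be the corresponding probability and covariance. Thus $r_t$ is the population visit rate, and $P_t$ describes the patients who visit at time $t$.

These quantities can be read from the distribution of records. Given $(Z_0,R,X_0)$, visits arrive at rate $\lambda(Z_t)$ and carry fresh noise. So for any polynomial $g$,

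$$
\mathbb E\sum_{\text{visits }t\in(0,u]}g(X_0,X_t)=\int_0^u r_t\,\mathbb E_t[g(X_0,X_t)]\,dt .
$$

The integrand is continuous by dominated convergence, since Gaussian variables have all exponential moments. Differentiating in $u$ gives $r_t$ (take $g=1$) and the moments of $(X_0,X_t)$ under $P_t$.

**Model discussion.** The observed distribution $P(X_t,D_t\mid A)$ can mean the distribution of the whole record. It can also be read one time at a time. In that case it consists, for each group, of the law of $X_0$, the rates $r_t$, and the law of $X_t$ under each $P_t$. We call these the *single-time distributions*. We treat both readings. Our identification results also hold if features are available between visits, since that only adds data.

## 4. Theoretical analysis

A parameter vector is *identified* by a collection of distributions if no other parameter vector produces the same collection. We state the results here and prove them in Appendices A and B.

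### 4.1 Identifiability

**Theorem 1.** *The distribution of records given $A$ identifies every parameter. If $F_j\neq0$ for some $j\ne0$, the single-time distributions already do so.*

The first sentence is the theorem of Chiang et al., with no added assumption. The second shows that nothing is lost under the single-time reading: it asks for two nonzero loadings, where the original proof uses at least three.

Let $p_t$ be the density of $Z_t$. The proof recovers $F,b,\Psi$ from the reference group, and then recovers $p_0$ and $q_t=\lambda p_t$ in every group. The remaining parameters follow from

$$
\lambda=\lim_{t\downarrow0}\frac{q_t}{p_0},\qquad p_t=\frac{q_t}{\lambda}.
$$

Appendix A gives the full argument.

### 4.2 When single-time distributions do not suffice

The second sentence of Theorem 1 cannot hold unconditionally. The next result, which is not needed for Theorem 1, finds all the exceptions.

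**Theorem 2.** *The single-time distributions fail to identify the parameter vector if and only if $\beta_Z=0$ and $F_j=0$ for every $j\neq0$.*

In the exceptional case, one feature is the only evidence about severity. Its variance at baseline can then be split between severity and noise in more than one way. Appendix B gives the proof.

## 5. Discussion

The proof shows why a disparity in visit frequency can be separated from a disparity in severity. The first visit reveals the severity distribution of a whole group. Visits shortly afterward reveal nearly the same distribution multiplied by the visit rate. No average progression over time is needed to tell the two apart.

Like the original proof, ours concerns complete feature vectors and Poisson visits. It does not address informatively missing features or visit indicators coarsened into time bins. The division step uses only that $\lambda$ is positive and that $p_t$ tends to a positive $p_0$, so it may also be useful for models with more flexible visit rates.

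## Appendix A. Proof of Identifiability

**Theorem 1.** *The distribution of records given $A$ identifies every parameter. If $F_j\neq0$ for some $j\ne0$, the single-time distributions already do so.*

**Proof.** Weighting by $\lambda(Z_t)$ adds an affine function to the quadratic log-density of $(Z_0,R)$. So under $P_t$ this pair is still Gaussian, with the same covariance matrix. The weight does not involve the noise, which keeps its law and its independence.

*Step 1: measure twice.* Fix $t>0$. In group $a_0$ we have $\operatorname{Cov}_t(Z_0,Z_t)=\operatorname{Var}(Z_0)=1$, so

$$
FF^\top=\operatorname{Cov}_t(X_0,X_t),\qquad
b=\mathbb E[X_0],\qquad
\Psi=\operatorname{Cov}(X_0)-FF^\top .
\tag{1}
$$

The first column of $FF^\top$ is $F_0F$, and $F_0>0$. Hence $F$ is determined.

*Step 2: remove the noise.* In any group, $(X_{t,0}-b_0)/F_0$ equals $Z_t$ plus independent centered noise of known variance $\Psi_{00}/F_0^2$. The data therefore give the mean and variance of severity, and hence its normal density, at the first visit and under each $P_t$. These densities are $p_0$ and $\lambda p_t/r_t$. Since $r_t$ is observed, we know $p_0$ and $q_t=\lambda p_t$.

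*Step 3: divide.* The density $p_t$ is normal with mean $m_t=\mu_{Z_0}+\mu_Rt$ and variance $v_t=\sigma_{Z_0}^2+\sigma_R^2t^2$. So $p_t(z)\to p_0(z)>0$ as $t\downarrow0$, and

$$
\lambda(z)=\lim_{t\downarrow0}\frac{q_t(z)}{p_0(z)},\qquad
p_t(z)=\frac{q_t(z)}{\lambda(z)} .
$$

The means and variances of $p_0$ and $p_t$ give $\mu_{Z_0},\sigma_{Z_0},\mu_R,\sigma_R$. The slope of $\log\lambda$ is $\beta_Z$. Its intercept is $\beta_0$ in group $a_0$ and $\beta_0+\beta_A^{(a)}$ in group $a$. This proves the first claim.

*The single-time claim.* Only the formula for $FF^\top$ in (1) links two visits, so it suffices to replace that formula. In group $a_0$, put $C_0=\operatorname{Cov}(X_0)$ and $C_t=\operatorname{Cov}_t(X_t)$. Then $C_t=v_tFF^\top+\Psi$ with $v_0=1<v_t$, so

$$
FF^\top=\frac{C_t-C_0}{v_t-1}.
\tag{2}
$$

If $F_j\ne0$ with $j\neq0$, the observed entry $(C_0)_{0j}=F_0F_j$ is nonzero, and $v_t=(C_t)_{0j}/(C_0)_{0j}$. $\blacksquare$

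## Appendix B. Proof of the Single-Time Criterion

**Theorem 2.** *The single-time distributions fail to identify the parameter vector if and only if $\beta_Z=0$ and $F_j=0$ for every $j\neq0$.*

**Proof.** Theorem 1 gives identification when $F_j\ne0$ for some $j\neq0$.

Suppose next that $\beta_Z\ne0$. Completing the square in $\lambda p_t$ gives

$$
Z_t\sim\mathcal N(m_t+\beta_Zv_t,\;v_t)\ \text{ under }P_t,\qquad
\log r_t=\beta_0+\beta_A+\beta_Zm_t+\tfrac12\beta_Z^2v_t .
\tag{3}
$$

In group $a_0$ we therefore observe the polynomial

$$
\mathbb E_t[X_{t,0}]-\mathbb E[X_{0,0}]=F_0\big(\beta_Z+\mu_Rt+\beta_Z\sigma_R^2t^2\big),\qquad 0<t\le T .
$$

Its constant term is nonzero, and the ratio of its $t^2$ coefficient to its constant term is $\sigma_R^2$. This gives $v_t=1+\sigma_R^2t^2$, and (2) gives $FF^\top$. The rest of the proof of Theorem 1 applies unchanged.

Finally, suppose that $\beta_Z=0$ and $F_j=0$ for every $j\ne0$. Visits are then independent of severity within each group, and all features but the first are independent noise. The first feature has law

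$$
\mathcal N\big(b_0+F_0m_t,\;F_0^2v_t+\Psi_{00}\big).
$$

Choose $c>1$ with $(c^2-1)F_0^2<\Psi_{00}$, and set

$$
\tilde F=cF,\qquad \tilde\Psi_{00}=\Psi_{00}-(c^2-1)F_0^2 .
$$

In every group, set

$$
(\tilde\mu_{Z_0},\tilde\mu_R,\tilde\sigma_R)=\frac{(\mu_{Z_0},\mu_R,\sigma_R)}{c},\qquad
\tilde\sigma_{Z_0}^2=1+\frac{\sigma_{Z_0}^2-1}{c^2}.
$$

Leave the other parameters fixed. All variances remain positive and the normalizations still hold. Substitution gives

$$
\tilde F_0\tilde m_t=F_0m_t,\qquad
\tilde F_0^2\tilde v_t+\tilde\Psi_{00}=F_0^2v_t+\Psi_{00},
$$

and the visit rates are unchanged. So the two distinct parameter vectors have the same single-time distributions. $\blacksquare$

**Remark.** Theorem 1 does not require observations arbitrarily close to time $0$. By (3), the mean and variance of $Z_t$ under $P_t$, and also $\log r_t$, are polynomials in $t$ of degree at most two. Any three follow-up times therefore determine $q_t$ for all $t$. Both claims of Theorem 1 thus hold using only the first visit and three follow-up times.
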